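# Optimal Penalties for Subset Scanning With an Unknown Relative Risk

Claude

*Autonomous unpublished manuscript*

The penalized fast subset scan adds element-specific penalties to a likelihood ratio statistic, and maximizes over subsets and over an unknown relative risk. If the risk were known, the prior log-odds would be the penalty that minimizes the expected number of misclassified elements. We ask which penalty is best when the scan must estimate the risk, and find that it is random. We assume $N$ independent elements from one-parameter exponential families, with known baselines and inclusion probabilities and a common risk. Let $R$ be the Bayes error with the risk known. Adding shifted exponential noise to the prior log-odds gives expected error at most $(1+1/\sqrt5)R+O(\sqrt{R\log N}+\log N)$, uniformly over these models. No rule that draws each penalty independently, from a law determined by the element's prior probability, has a smaller worst-case factor than $1+1/\sqrt5\approx1.447$. Deterministic rules of this kind have factor at least 1.618, and the prior log-odds has factor at least 2. Finally, using a randomized scan only to estimate the risk, and then thresholding, brings the factor arbitrarily close to one.

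**Key Words:** Classification likelihood; Oracle inequality; Randomized penalty; Scan statistic.

## 1. INTRODUCTION

Once a surveillance system raises an alarm, its users need to know which locations are affected. Subset scanning (Neill 2012) reports the subset of data elements with the largest likelihood ratio. Each element wrongly included or omitted misdirects the response, so the number of misclassified elements is a natural measure of quality.

The penalized fast subset scan (PFSS) of Speakman, Somanchi, McFowland, and Neill (2016) attaches a penalty $\Delta_i$ to each element. Their Theorem 4 shows that, whatever the penalties, the best subset can be found among $O(N)$ candidates. Their Theorem 2 says that the prior log-odds is the penalty that minimizes the total probability of error. The proof of that theorem takes the distribution of an affected element as given, which amounts to knowing the relative risk. The scan, however, fits the risk to the subset it selects. The penalties therefore have two effects: they set a threshold for each element, and they bias the fitted risk on which every threshold depends.

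In this work, we ask which penalties minimize the error when both effects are counted. We study rules that choose $\Delta_i$, possibly at random, from the prior probability of element $i$, and compare their worst-case error with that of the Bayes rule that knows the risk.

We make three contributions. First, we show that the prior log-odds can make twice the Bayes error, and that no deterministic rule has a factor below the golden ratio (Section 2). Second, and centrally, we find an optimal rule:
$$\Delta_i=\log\frac{p_i}{1-p_i}+E_i-\log\sqrt5,$$
where $p_i$ is the prior probability and the $E_i$ are independent standard exponential variables. Section 3 proves a finite-sample bound with factor $1+1/\sqrt5$, and Section 4 proves that no rule does better. Third, we show that one additional pass over the data brings the factor arbitrarily close to one (Section 5). Neither procedure requires any change to the PFSS search.

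### 1.1 Penalized Scan Statistics and Their Error

**Definition 1.** A *model* consists of an interval $Q\subseteq[1,\infty)$ containing 1, a true risk $q_0\in Q$, and, for $i=1,\dots,N$, a probability $p_i\in(0,1)$ and densities
$$f_i(x\mid q)=\exp\{\theta_i(q)T_i(x)-\psi_i(\theta_i(q))\},\qquad q\in Q,$$
with respect to some measure. Here $\theta_i$ is continuous and nondecreasing, with values in the interior of the natural parameter space. Independently for each $i$, element $i$ belongs to $S_{\rm true}$ with probability $p_i$. Its observation $x_i$ has density $f_i(\cdot\mid q_0)$ if it does and $f_i(\cdot\mid1)$ otherwise. Only $q_0$ and $S_{\rm true}$ are unknown.

This covers the Poisson, Gaussian, exponential, binomial, and negative binomial statistics of Speakman et al. (2016), in which the mean is $q\mu_i$ for a baseline $\mu_i>0$. Write
$$\gamma_i(q)=\log\frac{p_if_i(x_i\mid q)}{(1-p_i)f_i(x_i\mid1)},\qquad \Delta_i=\log\frac{p_i}{1-p_i}+\xi_i .$$
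PFSS returns a subset $S^*$ maximizing
$$F_{\rm pen}(S)=\sup_{q\in Q}\sum_{i\in S}(\gamma_i(q)+\xi_i).$$
The maximum equals $\sup_qG(q)$, where $G(q)=\sum_i(\gamma_i(q)+\xi_i)_+$.

Let $\pi_i=e^{\gamma_i(q_0)}/(1+e^{\gamma_i(q_0)})$ be the true posterior probability that $i$ is affected. The Bayes rule is $S_B=\{i:\gamma_i(q_0)>0\}$. Its error is $R=\sum_iR_i$, where $R_i=\mathrm E\min(\pi_i,1-\pi_i)$. Any subset $S$ computed from the data and independent randomization has error
$$\mathcal E(S)=\mathrm E|S\triangle S_{\rm true}|=R+\mathrm E\sum_{i\in S\triangle S_B}|1-2\pi_i|.\tag{1}$$
Throughout, $\Lambda=1+\log N$, and $C$ denotes absolute constants that may change from line to line.

**Definition 2.** A *penalty rule* assigns a probability law on $\mathbb R$ to each $p\in(0,1)$. The penalties are drawn from the laws assigned to the $p_i$, independently of one another and of the data. The rule's *error factor* is the limit, as $r\to\infty$, of the supremum of $\mathcal E(S^*)/R$ over models with $R\ge r\Lambda$.

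Our lower bounds use $N\to\infty$ identical elements, for which $R$ is proportional to $N$. They hold however ties are broken.

## 2. DETERMINISTIC PENALTIES

The effect of estimating the risk is already visible in the binomial scan with one trial per element.

**Theorem 1.** The prior log-odds has error factor at least 2. Every deterministic penalty rule has error factor at least $\varphi=(1+\sqrt5)/2$.

*Proof of Theorem 1.* Take identical Bernoulli elements with success probability $q\mu$, range $Q=[1,1/\mu)$, small prior probability $p$, and penalty $\Delta$. The log-likelihood ratio is $\log q$ for a one and is nonpositive for a zero. If $\Delta\le0$, a subset with $k$ ones scores at most $k(\Delta-\log\mu)$, with equality if it has no zeros. If $\Delta>0$, adding a one always raises the score. Hence $S^*$ contains all the ones when $\mu<e^\Delta$, and none of them when $\mu>e^\Delta$.

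Suppose $\mu<\min(e^\Delta,1/2)$, and take $q_0=2$. Every $\pi_i$ is $O(p)$, so $S_B$ is empty and $R=Np$. By (1),
$$\mathcal E(S^*)/R\ge1+(1-O(p))\,\mu/p .$$
For the prior log-odds we may take $\mu=p$, which gives $2-O(p)$. For any rule with $e^\Delta>p/\varphi$ we may take $\mu=p/\varphi$, which gives $\varphi-O(p)$.

If instead $e^\Delta\le p/\varphi$, take $\mu$ slightly above $p/\varphi$ and $q_0$ close to $1/\mu$. The scan misses at least $Npq_0\mu$ affected elements on average. Selecting the ones would make at most $N\{\mu+p(1-q_0\mu)\}$ errors. The ratio of these quantities approaches $\varphi$. ∎

In the first example, a very negative penalty attains the Bayes error. Thus the optimality of the prior log-odds does not survive estimation of the risk.

## 3. THE DITHERED SUBSET SCAN

We call the addition of independent noise to the penalties *dithering*. Set $\omega=1/\sqrt5$.

**Algorithm 1: Dithered subset scan.**

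1. Draw independent standard exponential variables $E_1,\dots,E_N$, and set $\xi_i=E_i+\log\omega$.
2. Run PFSS with penalties $\Delta_i=\log(p_i/(1-p_i))+\xi_i$, and output $S^*$.

**Theorem 2.** In every model of Definition 1, Algorithm 1 satisfies
$$\mathcal E(S^*)\le\Big(1+\frac1{\sqrt5}\Big)R+C\big(\sqrt{R\Lambda}+\Lambda\big).$$

No separation between affected and unaffected elements is required, and the fitted risk need not be consistent. We first show that a value of $q$ with large expected error must have a low expected score. We then account for the dependence of the fitted risk on the data.

### 3.1 Trading Score Against Error

Consider one element and drop its index. Regard $a=(1-p)f(\cdot\mid1)$, $u=e^{\gamma(q)}$, and $v=e^{\gamma(q_0)}$ as functions of the observation, whose density is $a(1+v)$. Let $H(q)=\int\big(\sqrt{f(\cdot\mid q)}-\sqrt{f(\cdot\mid q_0)}\big)^2$. Then
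$$\int au=\int av=p,\qquad \int a\min(1,v)=R_i,\qquad \int a(\sqrt u-\sqrt v)^2=pH(q).\tag{2}$$
For any noise law, the selection probability and the expected score at fitted odds $u$ are
$$s(u)=\Pr(\log u+\xi>0),\qquad g(u)=\mathrm E(\log u+\xi)_+=\int_0^us(t)\,\frac{dt}t .$$
For Algorithm 1, $s(u)=\min(1,\omega u)$. Also $g(u)=\omega u$ for $u\le1/\omega$, and $g(u)=1+\log(\omega u)$ for larger $u$.

To avoid heavy lower tails, we use a truncation in the analysis only. Call an observation *clear* if $v>e^4$. Put $\bar u=\max(u,e^{-3}v)$ for clear observations and $\bar u=u$ otherwise, and define
$$A(u,v)=(1+v)\{g(\bar u)-g(v)\}-(u-v).$$

**Lemma 1.** For the noise of Algorithm 1, with $\kappa=\omega/(1-\omega)$, all $u,v>0$ satisfy

(a) $\;s(u)+v\{1-s(u)\}+\kappa A(u,v)\le(1+\omega)\min(1,v)$;

(b) $\;A(u,v)\le C\min(1,v)-\tfrac14(\sqrt u-\sqrt v)^2$.

*Proof of Lemma 1.* We use the facts
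$$\omega(1+\kappa)=\kappa,\qquad \kappa\omega=\frac{1+\omega}4,\qquad \frac12<\kappa<1,\qquad \kappa(1+\omega)>1.$$

Suppose first that $\bar u\ne u$. Then $v>\bar u>e>1/\omega$, so $g(\bar u)-g(v)=-3$ and $A\le-2v$. The left side of (a) is at most $v(1-2\kappa)<0$. Part (b) follows from $(\sqrt u-\sqrt v)^2\le v$.

For (a), it remains to bound the left side with $\bar u$ replaced by $u$. Call this $J(u,v)$, and fix $v$. On $0\le u\le1/\omega$, $J$ is affine in $u$, with slope
$$\omega(1-v)+\kappa\omega(1+v)-\kappa=\omega v(\kappa-1)<0 .$$
On $u\ge1/\omega$, it is maximized at $u=\max(1+v,1/\omega)$. We therefore need only check $u=0$ and, when $1+v>1/\omega$, the point $u=1+v$.

In the latter case $v>1$. Since $g'(t)=\min(\omega,1/t)$,
$$J(1+v,v)\le1-\kappa+\kappa(1+v)\min(\omega,1/v)\le1+\kappa\omega\le1+\omega .$$

At $u=0$ we have $J(0,v)=(1+\kappa)v-\kappa(1+v)g(v)$. For $v\le1/\omega$ this equals
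$$(1+\omega)(v-v^2/4)\le(1+\omega)\min(1,v).$$
For $v\ge1/\omega$ its derivative is $1-\kappa\{1+\log(\omega v)+1/v\}\le1-\kappa(1+\omega)<0$. This proves (a).

For (b), suppose $v\le e^4$. We have $g(u)\le\omega u$. Because $g$ grows logarithmically, we also have $vg(u)\le u/4+Cv$. Hence $A\le-(u+v)/4+Cv$. This suffices, since $v\le e^4\min(1,v)$ and $(\sqrt u-\sqrt v)^2\le u+v$.

Finally, suppose $v>e^4$ and $\bar u=u$, and put $t=u/v$. Using $\log t\le2(\sqrt t-1)$ twice,
$$A=v(\log t-t+1)+\log t\le-v(\sqrt t-1)^2+\tfrac12(\sqrt t-1)^2+2\le2-\tfrac12(\sqrt u-\sqrt v)^2 .\qquad∎$$

The term $u-v$ in $A$ vanishes on integration against $a$, by (2). This is where we use the fact that the fitted density has total mass one: it can favor some observations only by withdrawing mass from others.

### 3.2 Accounting for the Estimated Risk

Let $D(q)=\sum_ip_iH_i(q)$, which is at most $2N$. The next lemma allows us to substitute a data-dependent risk into an expectation computed at a fixed risk. Its proof is in the Appendix.

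**Lemma 2.** Let the $\xi_i$ be independent of one another and of the data, with $\Pr(\xi_i>t)\le e^{-t}$ for all $t$. Let $U_i(q)$ depend only on $(x_i,\xi_i,q)$. Suppose that, for each value of $(x_i,\xi_i)$, it is a monotone function of $\gamma_i(q)$, vanishes at $q_0$, and satisfies
$$|U_i(q)|\le\begin{cases}|\log(\bar u_i/v_i)|&\text{if $x_i$ is clear,}\\ (1+\xi_i+\log\max(u_i,v_i))_+&\text{otherwise.}\end{cases}$$
Put $m(q)=\sum_i\mathrm EU_i(q)$. Then every random $\hat q\in Q$ satisfies
$$\mathrm E\Big|\sum_iU_i(\hat q)-m(\hat q)\Big|\le B,\qquad\text{where } B=C\sqrt{\Lambda\{1+R+\mathrm ED(\hat q)\}} .$$

*Proof of Theorem 2.* Let $S(q)=\{i:\gamma_i(q)+\xi_i>0\}$. The noise has a density, so $S^*$ is almost surely unique. If $q$ brings the score of $S^*$ close enough to its supremum, then $S(q)$ outscores the second-best subset and must equal $S^*$. We can therefore choose $\hat q$, measurably from a countable dense subset of $Q$, with
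$$S^*=S(\hat q),\qquad G(\hat q)\ge G(q_0)-1 .$$

Define
$$Z_i(q)=(\log\bar u_i+\xi_i)_+-(\log v_i+\xi_i)_+,$$
$$W_i(q)=(1-2\pi_i)\big(1\{i\in S(q)\}-1\{i\in S(q_0)\}\big).$$
Both satisfy the conditions of Lemma 2. For $W_i$, note that a clear observation has $\log v_i+\xi_i>3$, so $W_i(q)\ne0$ forces $\log(\bar u_i/v_i)=-3$.

For fixed $q$, let $z(q)=\sum_i\mathrm EZ_i(q)$ and $e(q)=\mathcal E(S(q))$. Element $i$ contributes $\int aA$ to $z(q)$ and $\int a[s(u)+v\{1-s(u)\}]$ to $e(q)$. Lemma 1 and (2) give
$$e(q)+\kappa z(q)\le(1+\omega)R,\qquad z(q)\le CR-\tfrac14D(q).\tag{3}$$

Since $\bar u_i\ge u_i$, we have $\sum_iZ_i(\hat q)\ge G(\hat q)-G(q_0)\ge-1$. By Lemma 2,
$$\mathrm Ez(\hat q)\ge-1-B.\tag{4}$$
Combining (4) with the second inequality in (3) gives $\mathrm ED(\hat q)\le C(R+\Lambda)$. Hence $B\le C(\sqrt{R\Lambda}+\Lambda)$.

Finally, $\mathcal E(S^*)=e(q_0)+\mathrm E\sum_iW_i(\hat q)$, while $\sum_i\mathrm EW_i(q)=e(q)-e(q_0)$ for fixed $q$. Lemma 2, (3), and (4) yield
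$$\mathcal E(S^*)\le\mathrm Ee(\hat q)+B\le(1+\omega)R+\kappa(1+B)+B .\qquad∎$$

## 4. NO PENALTY RULE DOES BETTER

A rule can fail in two ways. If it is too generous to elements with weak evidence, the scan fits noise. If it is too strict, the scan overestimates the risk and discards moderately strong signals. We show that no rule escapes both.

**Theorem 3.** Every penalty rule has error factor at least $1+1/\sqrt5$. This holds even among models with identical elements, mean $q\mu$, and at most three possible outcomes.

*Proof of Theorem 3.* Suppose a rule has factor below $1+\omega'$, where $0<\omega'<\omega$. We use a single prior probability $p$, and write $\bar p=p/(1-p)$. Choose $p$ small enough that $\bar p<1/4$,
$$\frac{\omega'}{1-\bar p}\le\omega,\qquad\text{and}\qquad (1-4\bar p)\,k\,\omega>\omega',\quad\text{where } k=\frac{1-(1+2\bar p)e^{-\sqrt{\bar p}}}{\sqrt{\bar p}} .$$
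This is possible because $k\to1$ as $p\to0$. Let $s$ and $g$ refer to the rule's noise at this $p$. Subscripts on $a,u,v$ now denote outcomes.

*Step 1: $g(u)\le\omega u$ for $u\le\bar p$.* Fix $u<\bar p$. Take Bernoulli elements with the truncated range $Q=[1,q_0]$, where
$$\bar p\,(1-q_0\mu)/(1-\mu)=u .$$
A zero has fitted odds at least $u$ throughout $Q$. It therefore belongs to $S^*$ whenever $\log u+\xi_i>0$. With $a_0=(1-p)(1-\mu)$, equation (1) gives
$$\mathcal E(S^*)\ge R+Na_0(1-u)s(u),\qquad R\le N(a_0u+\mu).$$
Letting $\mu\to0$ shows that $(1-u)s(u)/u\le\omega'$. Thus $s(u)\le\omega u$ for $u<\bar p$, and integration proves the claim. In particular, $g$ is finite and continuous on $[0,\infty)$.

*A comparison inequality.* Consider identical elements with finitely many outcomes, a set $M$ of outcomes, and a real number $\eta$. Add $\eta$ to the penalty of each element whose outcome lies in $M$. The expected score per element becomes
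$$\Phi_\eta(q)=\sum_xa_x(1+v_x)\,g\big(e^{\eta1\{x\in M\}}u_x(q)\big).$$
The empirical score per element converges to $\Phi_\eta$ uniformly in $q$, almost surely. Indeed, each outcome contributes a monotone function of $u_x\in[0,p/a_x]$, and these functions converge pointwise to continuous limits.

Let $n_M$ count the elements of $S^*$ with outcome in $M$. The modification raises the score of $S^*$ by $\eta n_M$. Therefore, almost surely,
$$\limsup_{N\to\infty}\ \eta\,n_M/N\le\sup\Phi_\eta-\sup\Phi_0 .\tag{5}$$
Since $n_M/N$ is bounded, the resulting bounds also hold in expectation.

*Step 2: $g(u)\le\omega u$ for all $u$.* Otherwise $\tau=\sup_ug(u)/u$ exceeds $\omega$. By Step 1 and the logarithmic growth of $g$, the supremum is attained at some $u^*>\bar p$. Take Bernoulli elements with $\mu=\bar p/u^*$, range $Q=[1,1/\mu)$, and $1<q_0<\min(2,1/\mu)$. Both outcomes have $v_x\le2\bar p$, so $S_B$ is empty and $R=Np$.

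As $q\to1/\mu$, the fitted odds of a one tend to $u^*$. Since $a_1=p/u^*$, we get $\sup\Phi_0\ge\tau p$. Let $M$ contain both outcomes, and take $\eta=-\sqrt{\bar p}$. By (2),
$$\Phi_\eta(q)\le(1+2\bar p)e^{\eta}\tau p\qquad\text{for all }q.$$
So (5) gives $\liminf|S^*|/N\ge k\tau p$. Each selected element adds at least $1-4\bar p$ to the sum in (1). The error factor is then at least $1+(1-4\bar p)k\tau>1+\omega'$, a contradiction.

*Step 3: a model in which the rule misses too much.* Choose $w>\sqrt5-1$ with $1/(1+w)>\omega'$. The first condition is equivalent to
$$w(1-\omega)>2(3\omega-1).\tag{6}$$
For small $\beta,\zeta>0$, give outcomes $1,2,3$ the unaffected and affected masses
$$a=(1-p-\beta-\zeta,\ \beta,\ \zeta),\qquad b=(w\beta,\ 2\beta,\ p-(w+2)\beta).$$
Then $v_x=b_x/a_x$ satisfies $v_1<v_2=2<v_3$. For $\theta\ge0$, let
$$c_x=p\,a_xv_x^\theta\Big/\sum_ya_yv_y^\theta .$$
The distributions $c/p$ form an exponential family, with the null at $\theta=0$ and the truth at $\theta=1$. Assign outcome $x$ the numerical value $\log(v_x/v_1)$, and let $q$ be the ratio of the mean to the null mean. The fitted odds are $u_x=c_x/a_x$.

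As $\theta\to\infty$, $\Phi_0$ tends to $\Phi^\infty=(\zeta+b_3)g(p/\zeta)$. Because $s$ is nondecreasing,
$$g(p/\zeta)-g(c_3/\zeta)=\int_{c_3}^ps(t/\zeta)\frac{dt}t\ge\frac{c_1+c_2}{p^2}\int_0^ps(t/\zeta)\,dt .$$
Put $\alpha=b_3p^{-2}\int_0^ps(t/\zeta)\,dt$, and take $M=\{2\}$. Step 2 then gives
$$\Phi^\infty-\Phi_\eta\ge\{\alpha-\omega(1+v_1)\}c_1-\{3\omega e^\eta-\alpha\}c_2 .\tag{7}$$
If we let $\zeta\to0$ and then $\beta\to0$, we have $\alpha\to1$ and $v_1\to0$. By (6), we can fix $\eta>0$ and $\beta>0$ so that, for all small $\zeta$,
$$\tfrac w2e^{-\eta}\{\alpha-\omega(1+v_1)\}\ge3\omega e^\eta-\alpha>0 .\tag{8}$$

Define $\theta_1>1$ by $(w\beta/2)^{\theta_1-1}=e^{-\eta}$. It does not depend on $\zeta$. For $\theta\le\theta_1$, since $w\beta\le v_1<2$,
$$c_1/c_2=\tfrac w2(v_1/2)^{\theta-1}\ge\tfrac w2e^{-\eta},$$
so the right side of (7) is nonnegative by (8). For $\theta>\theta_1$,
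$$c_2\le p\,c_2/c_3\le p\,(2\beta/b_3)(2/v_3)^{\theta_1-1},$$
which tends to zero with $\zeta$. Thus $\sup\Phi_\eta\le\sup\Phi_0+o(1)$ as $\zeta\to0$.

By (5), the scan selects a vanishing fraction of the elements with outcome 2. These elements have frequency $3\beta$ and posterior probability $2/3$, so omitting them adds $N(\beta-o(1))$ to (1). Since $R=N(w\beta+\beta+\zeta)$, the error factor is at least $1+1/(1+w)>1+\omega'$. This is the final contradiction. ∎

Theorems 2 and 3 show that the smallest error factor of any penalty rule is exactly $1+1/\sqrt5$. The proof also explains the constant. For a slope $\tau=\sup g(u)/u$ near $\omega$, the two constructions give factors $1+\tau$ and $1+(1-\tau)/(5\tau-1)$. These agree when $5\tau^2=1$.

## 5. SEPARATING ESTIMATION FROM SELECTION

Theorem 3 concerns procedures that use one score both to fit the risk and to choose the subset. We now separate these tasks.

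**Algorithm 2: Dither, then threshold.** Fix $0<\epsilon\le1/2$.

1. Independently for each $i$, draw $\xi_i$ as in Algorithm 1 with probability $\epsilon$, and from the standard logistic law otherwise.
2. Run PFSS, and retain a fitted risk $\hat q$ with $G(\hat q)\ge\sup_qG(q)-1$.
3. Output $\tilde S=\{i:\gamma_i(\hat q)>0\}$.

Logistic noise turns the expected score into the mixture log-likelihood, up to a constant. The small exponential component keeps $D(\hat q)$ under control.

**Theorem 4.** In every model of Definition 1, Algorithm 2 satisfies
$$\mathcal E(\tilde S)\le(1+C\sqrt\epsilon)R+C\epsilon^{-3/2}\Lambda .$$

*Proof of Theorem 4.* Put $d=|\sqrt{1+u}-\sqrt{1+v}|$ and $K(q)=\sum_i\int a_id_i^2$. Logistic noise has $g(u)=\log(1+u)$, and for this $g$ we claim that $A(u,v)\le-d^2$. When $\bar u=u$, this follows from $\log t\le2(\sqrt t-1)$. Otherwise $(1+\bar u)/(1+v)\le e^{-4}+e^{-3}<e^{-2}$, so $A\le-(1+v)\le-d^2$.

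Define $Z_i$ and $z$ as before, using the mixed noise. The claim and Lemma 1(b) give
$$z(q)\le-\tfrac12K(q)+\epsilon\{CR-\tfrac14D(q)\}.$$
The mixed noise satisfies the tail condition of Lemma 2, so (4) still holds. Since $B\le\frac\epsilon8\{1+R+\mathrm ED(\hat q)\}+C\Lambda/\epsilon$, we obtain
$$\mathrm EK(\hat q)+\epsilon\,\mathrm ED(\hat q)\le C(\epsilon R+\Lambda/\epsilon).\tag{9}$$
In particular, $B\le C(\sqrt{R\Lambda}+\Lambda/\epsilon)$.

At a fixed $q$, the excess error of thresholding an element is $\int a|1-v|$, taken over the observations for which exactly one of $u,v$ exceeds 1. On that set, $d\ge|\sqrt{1+v}-\sqrt2|$, so $|1-v|\le d(d+2\sqrt2)$. If also $v<1/2$, then $d$ is bounded below by a positive constant. In all cases,
$$|1-v|\le C\big\{d^2+d\sqrt{\min(1,v)}\big\}.$$
By the Cauchy–Schwarz inequality, the total excess error at $q$ is at most $C\{K(q)+\sqrt{RK(q)}\}$.

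Apply Lemma 2 to the $W_i$ defined with zero noise. With (9) and Jensen's inequality, this gives
$$\mathcal E(\tilde S)-R\le C\big\{\mathrm EK(\hat q)+\sqrt{R\,\mathrm EK(\hat q)}\big\}+B\le C\big(\sqrt\epsilon R+\sqrt{R\Lambda/\epsilon}+\Lambda/\epsilon\big).$$
The theorem follows from $2\sqrt{R\Lambda/\epsilon}\le\sqrt\epsilon R+\epsilon^{-3/2}\Lambda$. ∎

For example, taking $\epsilon=1/(2\Lambda)$ gives error $(1+o(1))R$ whenever $N\to\infty$ and $R/\Lambda^{5/2}\to\infty$. Table 1 collects our results.

Table 1. Worst-case error relative to the Bayes rule

| Procedure | Error factor | Result |
|---|---|---|
| PFSS with the prior log-odds | at least 2 | Theorem 1 |
| PFSS with any deterministic rule | at least $(1+\sqrt5)/2$ | Theorem 1 |
| PFSS with any penalty rule | at least $1+1/\sqrt5$ | Theorem 3 |
| Algorithm 1 | exactly $1+1/\sqrt5$ | Theorems 2 and 3 |
| Algorithm 2 | at most $1+C\sqrt\epsilon$ | Theorem 4 |

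## 6. RELATED WORK

With log-odds penalties, PFSS maximizes a classification likelihood (Symons 1981). The asymptotic bias of the resulting parameter estimates is classical (Marriott 1975; Bryant and Williamson 1978). Kearns, Mansour, and Ng (1997) explained why hard assignment favors components with little overlap, and Serov, Balanov, and Bendory (2026) studied how it depends on the signal-to-noise ratio in Gaussian mixtures. We ask instead how best to alter the criterion to limit the resulting errors in the labels.

The closest error bounds we know in this literature are those of Lu and Zhou (2016) and, for exponential families, Dreveton et al. (2024). They show that iterative hard assignment attains the optimal error exponent when separation grows and the initialization is good. Their models allow several unknown components, whereas ours has a known null. In this narrower setting, we obtain a sharp multiplicative constant at every level of separation, with heterogeneous priors and baselines.

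Adding noise before maximizing is the idea behind perturb-and-MAP methods (Papandreou and Yuille 2011; Hazan and Jaakkola 2012), from which we take the logistic identity in Section 5. Random assignment also underlies the stochastic EM algorithm (Celeux and Diebolt 1985). Those methods aim to imitate posterior sampling. A posterior draw can itself make twice the Bayes error, by the calculation of Cover and Hart (1967). To our knowledge, the noise law that minimizes the worst-case error of a joint maximizer has not been determined before.

That plug-in rules can approach the Bayes error is a central theme of compound decision theory (Robbins 1951; Sun and Cai 2007). Theorem 4 adds a uniform finite-sample guarantee for an estimate that PFSS can compute exactly, without maximizing a nonconcave mixture likelihood. The symmetrization and peeling arguments in the Appendix are standard (van der Vaart and Wellner 1996; van de Geer 2000).

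## 7. CONCLUSIONS

When the relative risk is estimated by the scan, the prior log-odds is no longer the optimal penalty. Among rules based on each element's prior probability, the best worst-case factor is $1+1/\sqrt5$. It is attained by shifted exponential noise and by no deterministic rule. A final thresholding step, after a differently dithered scan, removes almost all of the remaining gap.

These are worst-case guarantees. We do not claim that dithering helps in every model, and we have not evaluated it on surveillance data. Theorem 3 uses specially constructed families and, in Step 1, a truncated range of risks. A smaller factor may therefore be possible for the Poisson or Gaussian scan alone, or for rules that also use the baselines.

Our upper bounds assume correct priors. They cover soft proximity penalties around a known center, but not the choice among centers. Extending them to that choice, and to statistics that also estimate the background rate, are natural next steps.

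## APPENDIX: PROOF OF LEMMA 2

Expectations of suprema may be read as outer expectations. Fix $q_1\in Q$, and let $I$ be the closed interval with endpoints $q_0$ and $q_1$. In the first two steps we drop the index $i$, and write
$$H=H(q_1),\qquad \rho(q)=\gamma(q)-\gamma(q_0),\qquad \Gamma=\sup_I\gamma .$$

*Step 1: likelihood ratios.* For $t\ge0$ and $q\in I$, the events $\{\rho(q)>t\}$ are empty or are half-lines in $T(x)$ pointing in the same direction. They are therefore nested. Under $f(\cdot\mid q_0)$, each has probability at most $e^{-t}$ by Markov's inequality, and so does their union. The same argument applies to likelihood ratios against the null. Thus, for all real $t$,
$$\Pr\nolimits_{q_0}\big(\sup\nolimits_I\rho>t\big)\le e^{-t},\qquad \int a\,1\{\Gamma>t\}\le pe^{-t}.\tag{A.1}$$

For $q\in I$, write $\theta(q)=(1-y)\theta(q_0)+y\theta(q_1)$ with $y\in[0,1]$. Then $\rho(q)=y\rho(q_1)+j(y)$, where
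$$j(y)=(1-y)\psi(\theta(q_0))+y\psi(\theta(q_1))-\psi\big((1-y)\theta(q_0)+y\theta(q_1)\big).$$
The function $j$ is concave and vanishes at 0 and 1, so $0\le j(y)\le2j(1/2)$. Moreover, $j(1/2)=-\log(1-H/2)$. When $H\le1$, it follows that
$$\min\{0,\rho(q_1)\}\le\rho(q)\le\rho(q_1)_++2H .\tag{A.2}$$
By convexity of $\psi$, the quantity $j(1/2)$ is nondecreasing as $q_1$ moves away from $q_0$. Hence so are $H$ and $D$.

*Step 2: envelopes.* Let $V=\sup_I|\max(\rho,-3)|$ for a clear observation, and $V=(1+\xi+\Gamma)_+$ otherwise. Then $\sup_I|U|\le V$. We claim that, for $n\in\{2,4\}$,
$$\mathrm EV^n\le C\{\Lambda(R_i+pH)+1/N\}.\tag{A.3}$$

On clear observations, the density $a(1+v)$ is at most $2pf(\cdot\mid q_0)$. If $H>1$, (A.1) bounds their contribution by $Cp\le CpH$. If $H\le1$, use (A.2), the inequality $|\max(t,-3)|^n\le C(e^{t/2}-1)^2$, and the identity $\mathrm E_{q_0}(e^{\rho(q_1)/2}-1)^2=H$. The contribution is again at most $CpH$.

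On the other observations, the density is at most $(1+e^4)a$. Suppose $H\le1$. The tail condition on $\xi$ gives $\mathrm E_\xi V^n\le Ce^\Gamma$. With $u$ evaluated at $q_1$, (A.2) gives
$$e^\Gamma\le e^2\max(u,v)\le2e^2\{v+(\sqrt u-\sqrt v)^2\}.$$
Since $v\le e^4\min(1,v)$ here, (2) bounds the contribution by $C(R_i+pH)$.

Suppose instead $H>1$. For $t\ge0$, (A.1) and the tail condition give
$$\int a\,\Pr\nolimits_\xi(1+\xi+\Gamma>t)\le\mathrm E\min(1,pe^{1-t+\xi})\le\int_0^1\min\Big(1,\frac{pe^{1-t}}y\Big)dy .$$
Splitting the last integral at $y=e^{-t}/N$ bounds it by $e^{-t}/N+pe^{1-t}(t+\log N)$. Integrating against $nt^{n-1}\,dt$ gives $C(1/N+p\Lambda)$. This proves (A.3).

*Step 3: a maximal inequality.* Let $\bar U(q)=\sum_iU_i(q)-m(q)$. By symmetrization (van der Vaart and Wellner 1996, Section 2.3),
$$\mathrm E\sup_I|\bar U|^4\le16\,\mathrm E\sup_I\Big|\sum_i\varepsilon_iU_i\Big|^4,$$
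where the $\varepsilon_i$ are independent random signs.

Condition on the data and the noise. Each $\gamma_i$ is concave in $\theta_i$, and so is unimodal in $q$. Hence $U_i$ is a difference of two functions that take values in $[0,2V_i]$ and are nondecreasing as $q$ moves away from $q_0$.

For such functions $h_i$, write $h_i(q)=2V_i\Pr\{2V_i\upsilon_i<h_i(q)\}$, where the $\upsilon_i$ are independent and uniform on $[0,1]$. Given the $\upsilon_i$, the sets $\{i:2V_i\upsilon_i<h_i(q)\}$ are nested. They are therefore initial segments of one ordering, which does not depend on the signs. The inequalities of Jensen, Doob, and Khintchine give
$$\mathrm E_\varepsilon\sup_I\Big|\sum_i\varepsilon_ih_i\Big|^4\le C\Big(\sum_iV_i^2\Big)^2 .$$
By independence, $\mathrm E(\sum_iV_i^2)^2\le(\sum_i\mathrm EV_i^2)^2+\sum_i\mathrm EV_i^4$. The set $\{q:D(q)\le t\}$ is an interval containing $q_0$. Exhausting each side of it by intervals $I$ and applying (A.3), we obtain
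$$\mathrm E\sup_{D(q)\le t}|\bar U(q)|^4\le C\Lambda^2(1+R+t)^2 .\tag{A.4}$$

*Step 4: peeling.* Put $L=1+R+\mathrm ED(\hat q)$. Consider the events $\{D(\hat q)\le L\}$ and $\{2^{l-1}L<D(\hat q)\le2^lL\}$ for $l\ge1$. By Markov's inequality, the $l$th event has probability at most $2^{1-l}$. Hölder's inequality and (A.4) give
$$\mathrm E|\bar U(\hat q)|\le C\sum_{l\ge0}(\Lambda2^lL)^{1/2}\,2^{-3l/4}\le C\sqrt{\Lambda L}.\qquad∎$$

## REFERENCES

Bryant, P., and Williamson, J. A. (1978), "Asymptotic Behaviour of Classification Maximum Likelihood Estimates," *Biometrika*, 65, 273–281.

Celeux, G., and Diebolt, J. (1985), "The SEM Algorithm: A Probabilistic Teacher Algorithm Derived From the EM Algorithm for the Mixture Problem," *Computational Statistics Quarterly*, 2, 73–82.

Cover, T. M., and Hart, P. E. (1967), "Nearest Neighbor Pattern Classification," *IEEE Transactions on Information Theory*, 13, 21–27.

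Dreveton, M., Gözeten, A., Grossglauser, M., and Thiran, P. (2024), "Universal Lower Bounds and Optimal Rates: Achieving Minimax Clustering Error in Sub-Exponential Mixture Models," arXiv:2402.15432.

Hazan, T., and Jaakkola, T. (2012), "On the Partition Function and Random Maximum A-Posteriori Perturbations," in *Proceedings of the 29th International Conference on Machine Learning*.

Kearns, M., Mansour, Y., and Ng, A. Y. (1997), "An Information-Theoretic Analysis of Hard and Soft Assignment Methods for Clustering," in *Proceedings of the 13th Conference on Uncertainty in Artificial Intelligence*, pp. 282–293.

Lu, Y., and Zhou, H. H. (2016), "Statistical and Computational Guarantees of Lloyd's Algorithm and Its Variants," arXiv:1612.02099.

Marriott, F. H. C. (1975), "Separating Mixtures of Normal Distributions," *Biometrics*, 31, 767–769.

Neill, D. B. (2012), "Fast Subset Scan for Spatial Pattern Detection," *Journal of the Royal Statistical Society*, Series B, 74, 337–360.

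Papandreou, G., and Yuille, A. L. (2011), "Perturb-and-MAP Random Fields: Using Discrete Optimization to Learn and Sample From Energy Models," in *Proceedings of the IEEE International Conference on Computer Vision*, pp. 193–200.

Robbins, H. (1951), "Asymptotically Subminimax Solutions of Compound Statistical Decision Problems," in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, pp. 131–149.

Serov, V., Balanov, A., and Bendory, T. (2026), "The Interplay of Signal-to-Noise Ratio and Variance Misspecification in Gaussian Mixtures," arXiv:2605.02448.

Speakman, S., Somanchi, S., McFowland III, E., and Neill, D. B. (2016), "Penalized Fast Subset Scanning," *Journal of Computational and Graphical Statistics*, 25, 382–404.

Sun, W., and Cai, T. T. (2007), "Oracle and Adaptive Compound Decision Rules for False Discovery Rate Control," *Journal of the American Statistical Association*, 102, 901–912.

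Symons, M. J. (1981), "Clustering Criteria and Multivariate Normal Mixtures," *Biometrics*, 37, 35–43.

van de Geer, S. (2000), *Empirical Processes in M-Estimation*, Cambridge: Cambridge University Press.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.
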